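\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Am}{A_{\max}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tobs}{t_{\mathrm{obs}}}
\newcommand{\dmax}{\bar d_s}

\begin{document}
\title{Equilibria of the Infection Hide and Seek Game on a Tree: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The source of a rumor or a virus wants to reach many nodes of a network, while an administrator tries to locate it by probing around a Jordan center of the infected set. Luo, Tay and Leng determined the pure Nash equilibria of this game on a tree, with all strategies compared at a common observation time. Their proof passes through the construction of an optimal schedule of infection rates. We give a short proof that needs no such schedule. It rests on the fact that infecting one more node lowers the distance from the source to the nearest Jordan center by at most one. As in the original, the source is taken to be a Jordan center of the set infected at full speed. We show that this condition cannot be dropped, and we list the pure equilibria when it fails. We also show that, in the same model, every best response of the source infects a ball.
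\end{abstract}

\begin{IEEEkeywords}
Infection source, source identification, Jordan center, safety margin, Nash equilibrium.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A rumor or a computer virus is often noticed only after it has spread widely, and its origin must then be inferred from a snapshot of the affected nodes. Shah and Zaman \cite{SZ} approached this task through rumor centrality. Later work \cite{ZY,LTLuniv} justified the use of the Jordan center, a node whose largest distance to an infected node is as small as possible. A source that controls the spreading can work against such estimators. The adaptive diffusion protocol of Fanti et al.\ \cite{Spy} does so by keeping the infection balanced around a node other than the source.

Luo, Tay and Leng \cite{LTL} let both sides act strategically. The administrator chooses a radius to probe around a Jordan center. The source chooses infection rates, and with them its \emph{safety margin}, which is its distance to the nearest Jordan center. Their main theorem \cite[Theorem~5]{LTL} lists the pure Nash equilibria on a tree: the radius is always $0$, and the source infects as many nodes as it can with margin $0$ or with margin $1$.\footnote{All numbered references to \cite{LTL}, and all comments on it, concern the arXiv version.} The game is discussed further in \cite{Hiding}, but we know of no proof of the theorem other than the original.

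Most of the work in that proof goes into showing that a larger margin forces a strictly smaller infection \cite[Lemma~4]{LTL}. This is deduced from the rate formulas of an explicit Dominant Infection Strategy (DIS). The argument for the optimality of DIS uses three lemmas on dominant paths and diameters, a calibration of the rates in each side branch, and a weighted path search.

In this paper, we compare margins without finding an optimal strategy. If an infected set has more margin than it needs, the source can infect one more node and still have enough. This observation replaces the whole construction. Throughout, the network is a tree and the observation time is the same for all strategies. The contributions are as follows.
\begin{enumerate}[(i)]
\item We give a self-contained proof of all parts of the equilibrium theorem, including its claim on the sum of the utilities (Theorem~\ref{thm:nash}). Its geometric content is in Lemmas~\ref{lem:identity} and~\ref{lem:grow}, each proved in one paragraph. The theorem assumes that spreading at full speed gives margin $0$, which \cite[Section~IV]{LTL} takes to be automatic.
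\item We show that this assumption is necessary. On every tree where it fails, suitable payoffs give an equilibrium with positive radius. We find all pure equilibria on those trees (Theorem~\ref{thm:off}).
\item We show that, for each feasible margin at least that of full-speed spreading, the largest infected sets are balls (Theorem~\ref{thm:ball}). This gives a short proof that DIS is optimal \cite[Theorem~3]{LTL} when no leaf lies closer to the source than the maximum reach of the infection. An example shows that DIS need not be optimal on other trees. Neither (i) nor (ii) depends on this part.
\end{enumerate}

The tools are not new. Lemma~\ref{lem:identity} is a standard property of trees, and Dragan, Ducoffe and Guarnera \cite[Theorem~1]{DDG} show that the same identity characterizes Helly graphs. We include its proof. The movement of the Jordan center in a growing tree is studied by Pattathil, Karamchandani and Shah \cite{PKS}. Balls around a displaced center are the basis of \cite{Spy}, and \cite{LTL} notes that DIS infects such a ball on a regular tree. The payoff comparisons behind the two best responses and the sum utility are those of \cite{LTL}, in condensed form. Our contribution to the proof is the use of one-node growth in place of the optimal strategy.

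Section~\ref{sec:model} describes the game. Sections~\ref{sec:admin} and~\ref{sec:source} find the best responses of the two players, and Section~\ref{sec:nash} finds the equilibria. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes. Theorems~\ref{thm:admin}--\ref{thm:nash} carry the same numbers as their counterparts in \cite{LTL}.

\section{Problem Formulation}\label{sec:model}

We recall the model of \cite{LTL} and express it in terms of infected sets.

Let $G=(V,E)$ be a finite or infinite tree with finite degrees. Write $d(u,v)$ for the hop distance and $B(c,r)=\{v:d(c,v)\le r\}$ for a ball. The source is a node $v^*$, and the \emph{depth} of $v$ is $d(v^*,v)$. An infection strategy gives each edge between depths $m$ and $m+1$ a rate not exceeding a bound $\bar\lambda_m>0$. The time needed to cross an edge is the reciprocal of its rate.

The network is observed at a time $\tobs>0$. In \cite{LTL} this time is derived from a threshold on the number of infected nodes, and the equilibrium theorem then compares all strategies at that one time. We likewise hold $\tobs$ fixed. The maximum reach of the infection is
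\[
D=\max\Big\{k:\ \sum_{m=0}^{k-1}\bar\lambda_m^{-1}\le\tobs\Big\}.
\]
As in \cite{LTL}, $D$ is finite and $G$ has a node of depth $D$. Spreading at full speed infects $\Am=B(v^*,D)$.

Call $A$ an \emph{infected set} if it is connected and $v^*\in A\subseteq\Am$. Every strategy produces such a set at time $\tobs$. Conversely, any such $A$ is produced by using the maximum rate on the edges inside $A$ and a rate below $1/\tobs$ on all other edges. The payoffs depend only on $A$, so we let the source choose $A$ directly.

\subsection{Network Administrator}

For an infected set $A$, put
\[
e_A(v)=\max_{x\in A}d(v,x),\qquad r(A)=\min_{v\in V}e_A(v),\qquad h(A)=e_A(v^*).
\]
We call $r(A)$ the \emph{radius} and $h(A)$ the \emph{height} of $A$. A \emph{Jordan center} of $A$ is a node $c$ with $e_A(c)=r(A)$. The \emph{safety margin} $d_s(A)$ is the least depth of a Jordan center.

The administrator chooses an integer \emph{estimation radius} $d_a\ge0$. We say that the source is \emph{caught} if $d_a\ge d_s(A)$, and that it \emph{escapes} otherwise. The administrator receives
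\[
u_a(d_a,A)=-c_a(d_a,A)+g_a(d_a,A)\,\mathbf 1_{d_a\ge d_s(A)}.
\]
The gain $g_a$ is non-increasing in $d_a$. The probing cost $c_a$, written $c_a(V_{\mathrm{sp}}(d_a))$ in \cite{LTL}, is strictly increasing in $d_a$.

\subsection{Infection Source}

The source receives
\[
u_s(d_a,A)=g_s|A|-c_s(d_a)\,\mathbf 1_{d_a\ge d_s(A)},
\]
where $g_s>0$ and the penalty $c_s$ is positive and non-decreasing. We denote the margin of full-speed spreading by
\[
\sigma=d_s(\Am).
\]
The analysis in \cite{LTL} identifies full-speed spreading with the best strategy of margin $0$, which amounts to assuming $\sigma=0$. This holds, for instance, if two different branches at $v^*$ reach depth $D$. In that case $\Am$ has two nodes at distance $2D$, so $r(\Am)=D=e_{\Am}(v^*)$. We allow any $\sigma$ unless stated otherwise.

\subsection{Strategic Game}

A \emph{best response} maximizes a player's utility when the choice of the other player is fixed. A pair $(d_a,A)$ is a pure \emph{Nash equilibrium} if each entry is a best response to the other. The assumptions of this section apply to all results below.

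\section{Best Responses of the Network Administrator}\label{sec:admin}

Fix an infected set $A$ with margin $s$. The function $u_a(\cdot,A)$ is strictly decreasing on $0\le d_a<s$, and also on $d_a\ge s$. Only the left ends of these two ranges need to be compared, which gives the following.

\begin{theorem}\label{thm:admin}
Every best response to an infected set $A$ of margin $s$ lies in $\{0,s\}$. If $s=0$, the best response is $0$. If $s>0$, then $0$ is a best response iff
\[
g_a(s,A)\le c_a(s,A)-c_a(0,A),
\]
and $s$ is a best response iff $g_a(s,A)\ge c_a(s,A)-c_a(0,A)$.
\end{theorem}

\section{Best Responses of the Infection Source in a Tree}\label{sec:source}

We first study the largest infected sets with a given margin, and then compare their utilities.

\begin{definition}
A margin $s$ is \emph{feasible} if some infected set has it. In that case $\M(s)$ is the family of largest infected sets with margin exactly $s$, and $N_s$ is their common size.
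\end{definition}

In particular, $\M(\sigma)=\{\Am\}$.

\subsection{Largest Infected Sets with a Given Safety Margin}

\begin{lemma}\label{lem:identity}
Every infected set $A$ in the tree $G$ satisfies $d_s(A)=h(A)-r(A)$.
\end{lemma}

\begin{IEEEproof}
Write $s=d_s(A)$ and $r=r(A)$, and let $c$ be a Jordan center of depth $s$. The triangle inequality gives $h(A)\le s+r$, with equality if $c=v^*$. Otherwise let $p$ be the neighbor of $c$ toward $v^*$. Since $p$ is not a Jordan center, some $x\in A$ has $d(p,x)\ge r+1>d(c,x)$. So $x$ lies on the same side of the edge $pc$ as $c$, and the path from $v^*$ to $x$ passes through $p$. Hence $h(A)\ge d(v^*,p)+d(p,x)\ge(s-1)+(r+1)$.
\end{IEEEproof}

Since $v^*\in A$, we have $d_s(A)\le r(A)$, and therefore $2d_s(A)\le h(A)\le D$. On the other hand, for $2s\le D$, a path of length $2s$ starting at $v^*$ has height $2s$ and radius $s$. This proves the next statement.

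\begin{theorem}\label{thm:feasible}
The feasible margins are $0,1,\dots,\dmax$, where $\dmax=\lfloor D/2\rfloor$.
\end{theorem}

The following lemma takes the place of the construction of DIS.

\begin{lemma}\label{lem:grow}
Let $\sigma\le s\le\dmax$. The largest infected sets with margin at least $s$ are exactly the members of $\M(s)$. Consequently, $N_\sigma>N_{\sigma+1}>\dots>N_{\dmax}$.
\end{lemma}

\begin{IEEEproof}
Let $A$ be a largest infected set with margin at least $s$, and suppose that $d_s(A)>s$. Then $A\ne\Am$, because $d_s(\Am)=\sigma\le s$. As $\Am$ is connected, we can add to $A$ an adjacent node of $\Am\setminus A$. The height does not decrease, and the radius increases by at most one. By Lemma~\ref{lem:identity}, the larger set still has margin at least $s$, a contradiction. Thus $d_s(A)=s$, so $|A|=N_s$ and every infected set of margin greater than $s$ has fewer than $N_s$ nodes.
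\end{IEEEproof}

\subsection{Shape of the Largest Infected Sets}

This subsection is not used in the equilibrium analysis. Its purpose is to describe $\M(s)$ explicitly for $s\ge\sigma$. A smaller margin is of no use to the source, since $\Am$ has both more nodes and more margin.

For a node $c$ of depth $s\le\dmax$, let $H(c)$ be the greatest depth of a node of $\Am$ whose path from $v^*$ contains $c$. If $H(c)\ge2s$, we call
\[
K(c)=B\big(c,\,H(c)-s\big)
\]
an \emph{$s$-candidate}.

\begin{theorem}\label{thm:ball}
For $\sigma\le s\le\dmax$, the members of $\M(s)$ are exactly the largest $s$-candidates.
\end{theorem}

The proof is in Appendix~\ref{app:ball}. To relate this to DIS, recall that DIS uses a path $v^*=w_0,w_1,\dots,w_D$. In the part of the tree hanging from $w_m$, it infects the nodes within distance $D-2s+m$ of $w_m$ if $m\le s$, and within distance $D-m$ if $m>s$. The path is chosen to maximize the number of infected nodes \cite[Eq.~(20) and Algorithm~1]{LTL}. In both cases the distance equals $(D-s)-|m-s|$, so the infected set is $B(w_s,D-s)=K(w_s)$. Thus DIS selects a largest $s$-candidate among those with $H(c)=D$.

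\begin{corollary}\label{cor:dis}
For $\sigma\le s\le\dmax$, the set infected by DIS belongs to $\M(s)$ iff some largest $s$-candidate has $H(c)=D$. In particular, if every node of depth less than $D$ has degree at least two, then $\sigma=0$, every $H(c)$ equals $D$, and DIS is optimal for all feasible margins.
\end{corollary}

\subsection{Best Response to a Given Estimation Radius}

If $d_a<\sigma$, then $\Am$ has the most nodes and incurs no penalty. If $d_a\ge\sigma$, then $\Am$ is the unique best choice among those that are caught. Choices that escape exist iff $d_a<\dmax$, and by Lemma~\ref{lem:grow} the best of them then form $\M(d_a+1)$. Comparing the two utilities gives the following.

\begin{theorem}\label{thm:source}
If $d_a<\sigma$ or $d_a\ge\dmax$, the only best response to $d_a$ is $\Am$. Otherwise the best responses are
\[
\begin{cases}
\Am, & \text{if } c_s(d_a)<g_s(N_\sigma-N_{d_a+1}),\\
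\text{the members of }\M(d_a+1), & \text{if } c_s(d_a)>g_s(N_\sigma-N_{d_a+1}),\\
\Am\text{ and the members of }\M(d_a+1), & \text{if } c_s(d_a)=g_s(N_\sigma-N_{d_a+1}).
\end{cases}
\]
\end{theorem}

\section{Nash Equilibria in a Tree}\label{sec:nash}

We can now state \cite[Theorem~5]{LTL}, with its standing assumption $\sigma=0$ made explicit.

\begin{theorem}[Luo, Tay and Leng]\label{thm:nash}
Let $G$ be a tree with $\dmax\ge1$ and $\sigma=0$, so that $\M(0)=\{\Am\}$.
\begin{enumerate}[(a)]
\item The pair $(0,\Am)$ is a Nash equilibrium iff $c_s(0)\le g_s(N_0-N_1)$.
\item For $A_1\in\M(1)$, the pair $(0,A_1)$ is a Nash equilibrium iff
\[
c_s(0)\ge g_s(N_0-N_1)\quad\text{and}\quad g_a(1,A_1)\le c_a(1,A_1)-c_a(0,A_1).
\]
\item Every pure Nash equilibrium is of one of these two forms.
\item Suppose that $g_a$ and $c_a$ depend on $d_a$ alone, and let $A_1\in\M(1)$. Then the maximum of $u_a+u_s$ over all strategy pairs is attained at $(0,\Am)$ or at $(0,A_1)$. For this part, $c_a$ need only be non-decreasing.
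\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nash}. The reason for the result is that an administrator pays for a positive radius only if it catches the source, while a source that is caught does best by spreading at full speed. The same reasoning settles the remaining trees, as shown in Appendix~\ref{app:off}.

\begin{theorem}\label{thm:off}
Let $G$ be a tree with $\sigma\ge1$, and put $\Delta=c_a(\sigma,\Am)-c_a(0,\Am)$.
\begin{enumerate}[(a)]
\item The pair $(0,\Am)$ is a Nash equilibrium iff $g_a(\sigma,\Am)\le\Delta$.
\item The pair $(\sigma,\Am)$ is a Nash equilibrium iff $g_a(\sigma,\Am)\ge\Delta$ and, in case $\sigma<\dmax$, also $c_s(\sigma)\le g_s(N_\sigma-N_{\sigma+1})$.
\item Every pure Nash equilibrium is one of these two pairs.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

Two examples explain the hypotheses of Theorem~\ref{thm:nash} and Corollary~\ref{cor:dis}.

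\subsection{A Source That Is Not Central}

Take any tree with $\sigma\ge1$. One instance is a long path with $v^*$ at an end and $D=2$, where $\sigma=1$. Let $c_a=d_a+1$, $g_a=\sigma+1$, $g_s=2$ and $c_s=1$. By Theorem~\ref{thm:off}(b) and Lemma~\ref{lem:grow}, the pair $(\sigma,\Am)$ is an equilibrium, and its estimation radius is positive. So, given $\dmax\ge1$, the list of equilibria in \cite[Theorem~5]{LTL} is valid for all admissible payoffs precisely when $\sigma=0$.

\subsection{A Short, Crowded Branch}

Let $D=3$, and let $v^*$ have three neighbors. Two of them begin paths that reach depth at least $3$. The third, $c$, has $n\ge5$ further neighbors, all of which are leaves. Here $\sigma=0$ and $\dmax=1$. The $1$-candidate on either long branch has $6$ nodes, and DIS selects one of these. However, $K(c)=B(c,1)$ has margin $1$ and $n+2>6$ nodes.

Thus \cite[Theorem~3]{LTL} does not hold on every tree, and here the inequality $N_0>N_1$ cannot be read off from the rates of DIS. Lemma~\ref{lem:grow} and Theorem~\ref{thm:nash} do apply to this tree.

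\section{Conclusion}\label{sec:conclusion}

On a tree with a fixed observation time, the pure equilibria of the hide and seek game can be found without an optimal spreading schedule. It is enough to know that one additional node costs at most one hop of margin. This proves the theorem of Luo, Tay and Leng when the source is a Jordan center of the full-speed infection, and gives the pure equilibria in all other cases. We have not treated mixed strategies, networks with cycles, or a game in which a deviation by the source changes the observation time.

\appendices

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

An $s$-candidate $K(c)$ is connected and contains $v^*$. Its height is $H(c)\le D$, and its radius is at most $H(c)-s$. By Lemma~\ref{lem:identity}, it is an infected set of margin at least $s$. By Lemma~\ref{lem:grow}, $|K(c)|\le N_s$, with equality iff $K(c)\in\M(s)$.

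It remains to show that every $A\in\M(s)$ is an $s$-candidate. Let $c$ be a Jordan center of $A$ of depth $s$, and let $x$ be a deepest node of $A$. Lemma~\ref{lem:identity} gives
\[
h(A)=d(v^*,x)\le d(v^*,c)+d(c,x)\le s+r(A)=h(A).
\]
So $c$ lies on the path from $v^*$ to $x$, and $H(c)\ge s+r(A)\ge2s$. Hence $K(c)$ is an $s$-candidate and $A\subseteq B(c,r(A))\subseteq K(c)$. Since $|K(c)|\le N_s=|A|$, the two sets are equal. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

\noindent\textbf{Parts (a)--(c).} Let $(d_a,A)$ be an equilibrium with $d_a>0$. By Theorem~\ref{thm:admin}, $d_a=d_s(A)$, so the source is caught. If $A\ne\Am$, switching to $\Am$ would gain nodes at no extra penalty. Therefore, whatever the value of $\sigma$,
\begin{equation}\label{eq:key}
\text{an equilibrium with } d_a>0 \text{ must be } (\sigma,\Am).
\end{equation}
Since $\sigma=0$, every equilibrium has $d_a=0$.

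By Theorem~\ref{thm:source}, $\Am$ is a best response to $0$ iff $c_s(0)\le g_s(N_0-N_1)$. Each $A_1\in\M(1)$ is one iff $c_s(0)\ge g_s(N_0-N_1)$, and there are no others. By Theorem~\ref{thm:admin}, $0$ is always a best response to $\Am$, and it is a best response to $A_1$ iff $g_a(1,A_1)\le c_a(1,A_1)-c_a(0,A_1)$. This proves (a)--(c).

\medskip
\noindent\textbf{Part (d).} Take any pair $(d_a,A)$. If the source is caught, the monotonicity of $g_a$, $c_a$ and $c_s$ gives
\[
u_a(d_a,A)=g_a(d_a)-c_a(d_a)\le u_a(0,\Am),\qquad
u_s(d_a,A)=g_s|A|-c_s(d_a)\le u_s(0,\Am).
\]
If it escapes, then $d_s(A)\ge1$, so $|A|\le N_1$ by Lemma~\ref{lem:grow}, and
\[
u_a(d_a,A)=-c_a(d_a)\le u_a(0,A_1),\qquad
u_s(d_a,A)=g_s|A|\le u_s(0,A_1).
\]
In either case, adding the two inequalities proves the claim. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:off}}\label{app:off}

Since $\sigma>0$, Theorem~\ref{thm:source} shows that $\Am$ is the only best response to $d_a=0$. Together with \eqref{eq:key}, this proves (c). The conditions on $g_a$ in (a) and (b) are those of Theorem~\ref{thm:admin} for $A=\Am$. The remaining condition in (b) is that of Theorem~\ref{thm:source} for $d_a=\sigma$. \hfill\IEEEQED

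\end{document}
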